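\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathbb J}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Pj}{\mathsf P}
\newcommand{\unu}{\underline\nu}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[BvM for L\'evy processes]{Bernstein--von Mises theorems for discretely observed L\'evy processes: infinite activity and severe ill-posedness}
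\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Bayesian inference for a real-valued L\'evy process observed at times $\Delta,2\Delta,\dots,n\Delta$, with $\Delta$ fixed. For processes with infinitely many jumps or a Brownian part, this non-linear inverse problem is typically ill-posed, to a degree that is itself unknown. We construct a single prior on the whole L\'evy triplet, with no tuning parameters, and prove two functional Bernstein--von Mises theorems for it under exponential tail conditions. The first concerns the characteristic exponent. It covers both mildly and severely ill-posed processes, including the variance gamma, tempered stable, normal inverse Gaussian and Kou models, and in the severely ill-posed case it requires no smoothness of the L\'evy density. The second concerns the distribution function of the L\'evy measure and is a Bayesian counterpart of the Donsker theorem of Nickl and Rei\ss. Within our model it holds whenever the semi-parametric information bound is finite. In both cases the posterior mean is efficient at rate $1/\sqrt n$, and in the second, credible bands have asymptotically exact coverage.
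\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

One of the main reasons to solve an inverse problem by Bayes' formula is that the solution comes with error bars. A Bernstein--von Mises theorem shows that these error bars are correct and, asymptotically, cannot be improved. Infinite-dimensional theorems of this kind were developed for direct observations in \cite{CN13,CN14,CR15} and for some non-linear regression-type inverse problems in \cite{N20,MNP21}. For jump processes observed at low frequency, the basic result is due to Nickl and S\"ohl \cite{NS19}. They treat compound Poisson processes on the circle whose L\'evy density has H\"older regularity above $5/2$ and whose intensity is less than $\pi/\Delta$.

A compound Poisson law has a characteristic function that is bounded away from zero, so the inverse problem in \cite{NS19} is well-posed. This fails for most L\'evy processes used in applications. The linearised problem is a deconvolution problem in which the unknown law of the observations acts as the error distribution \cite{BR06,NR09}. It is mildly ill-posed for processes of gamma type. For processes with stable-like small jumps or a Brownian part it is severely ill-posed, and functionals of finite smoothness have logarithmic minimax rates \cite{NR09}. Nickl and Rei\ss\ \cite{NR12} proved a Donsker theorem for a spectral estimator of the distribution function of the L\'evy measure when the degree of ill-posedness is less than $1/2$, and Trabs \cite{T15} proved matching information bounds. Bayesian theory has not reached this setting. Contraction rates are available for compound Poisson processes \cite{GMS15,GMM20}. For infinite activity, the closest work we know of is \cite{BGSS19}, which proves posterior consistency for gamma-type subordinators with known activity parameter. We are not aware of any Gaussian limit theorem for such a posterior.

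In this article we prove such theorems on the real line, in the mildly and the severely ill-posed case, with the same prior for both. The drift, the volatility, the tail decay and the degree of ill-posedness are all unknown. Theorem \ref{thm:exp} is a Bernstein--von Mises theorem for the characteristic exponent in a weighted Hilbert space. Theorem \ref{thm:tail} is one for the distribution function of the L\'evy measure in the uniform norm. Its limit is the Gaussian process of \cite{NR12}, and by Proposition \ref{prop:info} it covers every process in our model for which the information bound is finite.

The proof in \cite{NS19} expands the likelihood in a shrinking uniform neighbourhood of the true L\'evy density. We have no such neighbourhood in general, and our proof rests on three other observations. First, the score for an \emph{additive} change of the L\'evy measure depends on the parameter only through the law of the data. After one integration by parts in the posterior, it is therefore enough to know that this law contracts in Hellinger distance. Second, the least favourable direction for the value $\phi_0(v)$ of the characteristic function has Fourier transform $\phi_0(u+v)/\phi_0(u)$. Infinite divisibility forces this ratio to be $e^{O(\sqrt{\log n})}$, for fixed $v$, at all frequencies $u$ that the data can resolve, however fast $\phi_0$ decays. Third, the distribution function, whose influence function is unbounded, can be linearised by a local Galerkin approximation. Its error terms are negligible throughout the range of ill-posedness below $1/2$.

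Several of the tools come from earlier work. Integration by parts and Stein's equation were proposed as a route to semi-parametric Bernstein--von Mises theorems by Rosa \cite{R26}, with applications to white noise and histogram density models. Comparing the posterior with the joint Bayesian law is a standard device in consistency proofs \cite{BSW99,GGV00}. Passing from functionals to function spaces by tightness follows \cite{CN13,CN14}. The role of pseudo-locality of the deconvolution operator was discovered in \cite{NR12}, and our Galerkin argument is modelled on the interior estimates of Nitsche and Schatz \cite{NiS74}. For a linear severely ill-posed problem with conjugate Gaussian priors, credible intervals for very smooth functionals were studied in \cite{KVZ13}.

Section \ref{sec:model} introduces the model and the prior, and Section \ref{sec:results} states the results. Section \ref{sec:proofs} deduces them from four propositions, which are proved in Sections \ref{sec:loc}--\ref{sec:tail}.

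\section{Model and prior}\label{sec:model}

\subsection{Basic definitions}

Let $(Y_t:t\ge0)$ be a real-valued L\'evy process with finite variance. We observe $X=(X_1,\dots,X_n)$, where $X_i=Y_{i\Delta}-Y_{(i-1)\Delta}$. These variables are i.i.d., and their law $P_0$ has characteristic function $\phi_0=e^{\Psi_0}$, where
\[
\Psi_0(u)=i\mu_0u-\frac{\sigma_0^2u^2}{2}+\int(e^{iux}-1-iux)\,\nu_0(x)\,dx .
\]
Here $(\mu_0,\sigma_0^2,\nu_0)$ is $\Delta$ times the triplet of the process, so $\Delta$ will not appear in the formulas. For $t\neq0$ put $\psi_t=1_{[t,\infty)}$ if $t>0$ and $\psi_t=1_{(-\infty,t]}$ if $t<0$. The distribution function of the L\'evy measure is $N_0(t)=\int\psi_t\nu_0$.

We write $e_v(x)=e^{ivx}$, $\F f(u)=\int e_uf$, $\jb u=1+|u|$ and $Pg=\int g\,dP$. The empirical measure is $\mathbb P_n$, and $\phi_n(v)=\mathbb P_ne_v$. For a finite complex measure $f$ let $\exp^*(f)=\delta_0+\sum_{l\ge1}f^{*l}/l!$. The norms $\|\cdot\|_\ell$, the pairing $\langle\cdot,\cdot\rangle$ and the Sobolev spaces $H^r$ refer to Lebesgue measure on $\R$. The Hellinger distance is $d_H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$, and $d_{BL}$ is the bounded Lipschitz metric for weak convergence.

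Constants $c,C>0$, and those implicit in $\lesssim$ and $\approx$, may depend on $P_0$ but not on $n$. We write $a\preceq a'$ if $a\le n^{o(1)}a'$, uniformly in all variables that range over a stated set. Inequalities are claimed for large $n$ only.

\subsection{Likelihood, prior and posterior}

Set
\[
U=\lceil n^{1/3}\log n\rceil,\qquad R=\lceil\log^2n\rceil,\qquad B=\exp\{(\log n)^{2/3}\}.
\]
Let $I_j=[j/U,(j+1)/U)$, and let $x_j$ be the endpoint of $I_j$ closest to $0$. The prior multiplies a discretised variance gamma L\'evy density by a random step function:
\begin{equation}\label{prior}
\nu(x)=\sum_{j=-RU}^{RU-1}\frac{w_j}{|x|}1_{I_j}(x),\qquad w_j=B^{\xi_j}e^{-\tau_\pm|x_j|}.
\end{equation}
Here $\tau_+$ is used for $j\ge0$ and $\tau_-$ for $j<0$. The $\xi_j$ have a density on $(-1,1)$ proportional to $e^{-V}$, where $V(\xi)=\exp\{1/(1-\xi^2)\}$. The rates $\tau_\pm$ and the volatility $\sigma$ are standard exponential, and the drift $b$ is standard normal. All these variables are independent, and $\Pi$ denotes the law of $\theta=(b,\sigma,\tau_\pm,(w_j))$. A related binned prior for subordinators is used in \cite{BGSS19}.

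The parameter $\theta$ determines the exponent
\[
\Psi_\theta(u)=ibu-\frac{\sigma^2u^2}2+\int(e^{iux}-1)\,\nu(x)\,dx
\]
and the function $N_\theta(t)=\int\psi_t\nu$. The law $P_\theta$ with characteristic function $\phi_\theta=e^{\Psi_\theta}$ has a smooth positive density $p_\theta$. The posterior is $\Pi(d\theta|X)\propto\prod_ip_\theta(X_i)\,\Pi(d\theta)$, and $E[\,\cdot\,|X]$ denotes posterior expectation.

\begin{assumption}\label{ass}
There are $\tau_{0,+},\tau_{0,-}>0$ such that, with $\varrho(x)=\max(\tau_{0,+}x,-\tau_{0,-}x)$,
\[
C^{-1}\jb x^{-C}e^{-\varrho(x)}\le\nu_0(x)\le C(|x|^{-C}+|x|^C)e^{-\varrho(x)},\qquad x\ne0.
\]
In addition, one of the following two conditions holds.
\begin{itemize}
\item[(M)] We have $\sigma_0=0$. The function $k_0(x)=x\nu_0(x)$ is $C^2$ on $\R\setminus\{0\}$, with $|k_0'|+|k_0''|\le C\jb x^Ce^{-\varrho}$, and $c_\pm=|k_0(0\pm)|>0$. In this case we put $\beta=c_++c_-$ and $b_0=\mu_0-\int k_0$.
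\item[(S)] We have $|\phi_0(u)|\le C\exp(-c\log^2\jb u)$ for all $u\in\R$.
\end{itemize}
\end{assumption}

The prior uses none of these constants. The lower bound on $\nu_0$ is the interior point condition that Gaussian posterior limits usually require. Under (M) we have $|\phi_0(u)|\approx\jb u^{-\beta}$, see \eqref{symbol}, so the problem is mildly ill-posed of degree $\beta$. All variance gamma and bilateral gamma processes are of this type. Condition (S) holds if $\sigma_0>0$, or if $\nu_0(x)\gtrsim|x|^{-1-c}$ near zero. It covers the CGMY processes of positive index, the normal inverse Gaussian and Meixner processes, and Kou's jump diffusion. In these examples the assumption remains true when $\nu_0$ is multiplied by any measurable function that is bounded and bounded away from zero.

\section{Main results}\label{sec:results}

\subsection{Scores and information bounds}

Replacing $\nu$ by $\nu+sh$, for $h\in L^1$, convolves $P_\theta$ with $\exp^*(s(h-\delta_0\int h))$. The score in direction $h$ is therefore
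\[
A_\theta h=\frac{h*p_\theta}{p_\theta}-\int h .
\]
We write $A_0$ for the same operator formed with the density $p_0$ of $P_0$. The Cram\'er--Rao bound \cite[Chapter 25]{vdV98} for a functional with derivative $h\mapsto\int\psi h$ is
\[
\mathcal I(\psi)=\sup\Big\{\Big(\int\psi h\Big)^2\Big/\|A_0h\|^2_{L^2(P_0)}:\ 0\neq h\in L^1,\ h/\nu_0\text{ bounded}\Big\}.
\]
Let $\D f=\F^{-1}[\F f/\phi_0(-\cdot)]$ be the deconvolution operator. Suppose that (M) holds with $\beta<1/2$. The function $\psi_t/x$ is in $L^2$ and of bounded variation, so $\gamma_t=\D(\psi_t/x)$ is in $L^2$. As in \cite{NR12} we define
\begin{equation}\label{gt}
g_t=G\gamma_t,\qquad Gf=(x-b_0)f-\K f,\qquad \K f=k_0(-\cdot)*f .
\end{equation}
We shall see that $g_t=\D\psi_t$ in the sense of distributions.

\begin{proposition}\label{prop:info}
Grant Assumption \ref{ass}.

(i) If $\psi$ is a real Schwartz function with $\psi(0)=0$ and $\F\psi/\phi_0\in L^1$, then $\mathcal I(\psi)=\operatorname{Var}_{P_0}(\D\psi)$.

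(ii) For $t\neq0$, the bound $\mathcal I(\psi_t)$ is finite if and only if {\rm(M)} holds with $\beta<1/2$. In that case $\mathcal I(\psi_t)=\operatorname{Var}_{P_0}(g_t)$.
\end{proposition}

These are the bounds found in \cite{NR12,T15}. We include a short proof in our setting because they show what the following theorems can and cannot achieve.

\subsection{A Bernstein--von Mises theorem for the characteristic exponent}

Let $\mathbb W$ be the $P_0$-Brownian bridge, that is, the centred Gaussian process on $L^2(P_0)$ with covariance $\operatorname{Cov}_{P_0}$, extended linearly to complex functions. Put
\[
\omega(v)=\jb v\sup_{|u|\le|v|}|\phi_0(u)|^{-1},\qquad \|f\|_\HH^2=\int|f(v)|^2\omega(v)^{-2m}dv .
\]
The complex functions with finite norm form a real Hilbert space $\HH$. For $m\ge2$ the process $\mathbb X(v)=\mathbb W(e_v)/\phi_0(v)$ is a Gaussian random element of $\HH$.

\begin{theorem}\label{thm:exp}
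There is an absolute constant $m$ with the following property. Grant Assumption \ref{ass} and let $\bar\Psi=E[\Psi_\theta|X]$. Then, for laws on $\HH$,
\[
d_{BL}\Big(\mathcal L\big(\sqrt n(\Psi_\theta-\bar\Psi)\,\big|\,X\big),\mathcal L(\mathbb X)\Big)\to0\quad\text{in $P_0^n$-probability}.
\]
Moreover $\sqrt n(\bar\Psi-\Psi_0)\to\mathbb X$ in distribution in $\HH$.
\end{theorem}

Let $\psi$ be a real Schwartz function with $\psi(0)=\psi'(0)=0$. Fourier inversion gives
\begin{equation}\label{functional}
\frac{\sigma^2}2\psi''(0)+\int\psi\nu=\frac1{2\pi}\int\Psi_\theta(v)\,\F\psi(-v)\,dv ,
\end{equation}
and likewise for the true triplet. If $\omega^m\F\psi\in L^2$, this functional is continuous on $\HH$. Its posterior is then asymptotically normal, centred at an efficient estimator, with variance $\mathcal I(\psi)/n$. Band-limited functions always qualify. If $\sigma_0=0$ then $\omega(v)=e^{o(v^2)}$, so the windows $x^2e^{-(x-t)^2/s}$ qualify for every $s>0$. If in addition $\int|x|^r\nu_0<\infty$ for some $r\in(0,1)$, then $\omega(v)\le e^{C\jb v^r}$, and there are compactly supported Gevrey functions that qualify. Under (M), every $\psi\in C_c^\infty(\R\setminus\{0\})$ does.

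\subsection{A Bernstein--von Mises theorem for the distribution function}

Fix $0<\zeta<1$ and put $T=\{t:\zeta\le|t|\le1/\zeta\}$. Let $C(T)$ carry the uniform norm, and let $\mathbb N(t)=\mathbb W(g_t)$. By \eqref{holder} below this process has a continuous version.

\begin{theorem}\label{thm:tail}
Grant Assumption \ref{ass} with {\rm(M)} and $\beta<1/2$, and let $\bar N=E[N_\theta|X]$. Then, for laws on $C(T)$,
\[
d_{BL}\Big(\mathcal L\big(\sqrt n(N_\theta-\bar N)\,\big|\,X\big),\mathcal L(\mathbb N)\Big)\to0\quad\text{in $P_0^n$-probability}.
\]
Moreover $\sqrt n(\bar N-N_0)\to\mathbb N$ in distribution in $C(T)$.
\end{theorem}

\begin{corollary}
In the setting of Theorem \ref{thm:tail}, let $0<\alpha<1$ and let $r_n$ be the posterior $(1-\alpha)$-quantile of $\sup_T|N_\theta-\bar N|$. Then $P_0^n(\sup_T|N_0-\bar N|\le r_n)\to1-\alpha$, and $\sqrt n\,r_n$ converges in probability to the $(1-\alpha)$-quantile of $\sup_T|\mathbb N|$.
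\end{corollary}

\begin{proof}
The norm of a non-zero centred Gaussian element of a separable Banach space has a continuous distribution function that is strictly increasing on $[0,\infty)$. The first part of Theorem \ref{thm:tail} therefore gives the convergence of $\sqrt n\,r_n$, and the second part gives the coverage.
\end{proof}

\subsection{Concluding remarks}

\noindent\textbf{Observation distance.} Theorem \ref{thm:exp} holds for every fixed $\Delta$. Theorem \ref{thm:tail} restricts $\Delta$ because $\beta$ is proportional to it. Proposition \ref{prop:info} shows that this restriction belongs to the statistical problem and is not caused by the prior.

\smallskip
\noindent\textbf{The weight.} Some power of $|\phi_0|$ is needed in the definition of $\HH$, because the standard deviation of $\mathbb X(v)$ grows like $1/|\phi_0(v)|$. Our value of $m$ is very large, and we have not tried to reduce it.

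\smallskip
\noindent\textbf{Scope.} The frequentist theorem in \cite{NR12} needs weaker tail and smoothness conditions than ours, and it is uniform over all $|t|\ge\zeta$. Assumption \ref{ass} excludes subordinators and pure compound Poisson processes. We make no claim about optimal recovery of the density $\nu_0$ itself.

\section{Proofs of the main theorems}\label{sec:proofs}

Under (M) we subtract $b_0$ from the observations. This only changes the mean of the normal prior on $b$, which plays no role below. So we assume $b_0=0$.

\subsection{Preliminaries}

The function $\varrho$ is subadditive, so Young's convolution inequalities hold with the weights $e^{r\varrho}$, $r>0$. Let
\[
\Sigma_r=\{z=u+iy:\ -r\tau_{0,+}\le y\le r\tau_{0,-}\}.
\]
Whenever $z$ appears, $u$ and $y$ denote its real and imaginary parts. We use the Paley--Wiener principle: if $\F f$ extends analytically to $\Sigma_r$ with uniformly bounded $L^2$-norms on horizontal lines, then $\F f(\cdot+iy)=\F[e^{-yx}f]$. In particular $\|e^{r\varrho}f\|_2$ and $\|e^{r\varrho}f\|_\infty$ are controlled by the $L^2$- and $L^1$-norms of $\F f$ on these lines.

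For $z\in\Sigma_{0.95}$ we have $|\phi_0(z)|=\phi_0(iy)e^{-\E_y(u)}$ with $\phi_0(iy)\approx1$, where
\[
\E_y(u)=\frac{\sigma_0^2u^2}2+\frac12\int|e^{iux}-1|^2e^{-yx}\nu_0(x)\,dx .
\]
By the triangle inequality, $\sqrt{\E_y}$ is subadditive, and it is even. Put $\E=\E_0$. Splitting the integral at a small fixed value of $|x|$ gives the first two of the bounds
\begin{equation}\label{energy}
\tfrac12\E-C\le\E_y\le2\E+C,\qquad \E(u)\le C_0^2u^2 .
\end{equation}
The last one holds for some $C_0>0$ because $\int x^2\nu_0<\infty$. Thus $\sqrt\E$ is $C_0$-Lipschitz. For a bounded set $A\subset\R$ define the entire function $m_A(z)=C_0\pi^{-1/2}\int_Ae^{-C_0^2(z-s)^2}ds$. In every fixed horizontal strip,
\begin{equation}\label{cutoff}
|m_A(z)|\lesssim e^{-C_0^2\dist(u,A)^2},\qquad|1-m_A(z)|\lesssim e^{-C_0^2\dist(u,A^c)^2}.
\end{equation}

The law $P_0$ has a compound Poisson convolution factor with L\'evy density $ce^{-1.1\varrho}$. Keeping only its one-jump term shows that $p_0\gtrsim e^{-1.1\varrho}$. This gives the first of the inequalities
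\begin{equation}\label{scorebd}
\|A_0h\|_{L^2(P_0)}\lesssim\|e^{0.55\varrho}(h*p_0)\|_2,\qquad\|A_0h\|_{L^2(P_0)}^2\le\int\frac{h^2}{\nu_0},\qquad h\in L^1.
\end{equation}
For the second, sum $h/\nu_0$ over the jumps that make up $X_1$ and subtract $\int h$. The result has variance $\int h^2/\nu_0$, and by Mecke's formula its conditional expectation given $X_1$ is $A_0h(X_1)$.

Now assume (M). Then $\Psi_0'=i\F k_0$. Integrating by parts twice on each half-line gives, on $\Sigma_{0.95}$,
\begin{equation}\label{symbol}
\F k_0(z)=\frac{i\beta}z+O(|z|^{-2}),\qquad|\Psi_0'(z)|\lesssim\jb u^{-1},\qquad|\phi_0(z)|\approx\jb u^{-\beta}.
\end{equation}
Differentiating $\phi_0$ gives
\begin{equation}\label{xp}
xp_0=k_0*p_0,\qquad x^2p_0=(xk_0+k_0*k_0)*p_0\in L^\infty .
\end{equation}
Hence the operator $G$ in \eqref{gt} is bounded from $L^2$ to $L^2(P_0)$, and $P_0Gf=0$. For $t,t'\in T$ of equal sign, $|\F[(\psi_t-\psi_{t'})/x](u)|\lesssim\min(|t-t'|,|u|^{-1})$. For $\beta<1/2$ it follows that
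\begin{equation}\label{holder}
\|g_t-g_{t'}\|_{L^2(P_0)}\lesssim\|\gamma_t-\gamma_{t'}\|_2\lesssim|t-t'|^{1/2-\beta}.
\end{equation}

\subsection{Localisation of the posterior}

\begin{proposition}\label{prop:loc}
There are numbers $n^{1/3}\le D_n\preceq n^{1/3}$ and $\varepsilon_n\preceq n^{-1/3}$, and events $\Omega_n$ with $P_0^n(\Omega_n)\to1$, such that the following holds. Let
\[
\J(dX,d\theta)=1_{\Omega_n}(X)P_0^n(dX)\Pi(d\theta|X),\qquad\Theta_n=\{\theta:2d_H(P_\theta,P_0)\le\varepsilon_n\}.
\]
Then $\J\le e^{D_n}P_\theta^n(dX)\Pi(d\theta)$ and $\J(\theta\notin\Theta_n)\lesssim e^{-D_n}$. Moreover
\[
\Theta_n\subset\Theta'=\{\theta:\tau_+\le1.1\tau_{0,+},\ \tau_-\le1.1\tau_{0,-}\}.
\]
\end{proposition}

The proof is in Section \ref{sec:loc}. Write $\|\cdot\|_{\J,q}$ for the norm of $L^q(\J)$, where $1\le q<\infty$ is fixed but arbitrary. If $\|F\|_{\J,1}\to0$, then $E[\,|F|\,|X]\to0$ in $P_0^n$-probability. The domination of $\J$ yields, for $\lambda>0$ and $D\ge0$,
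\begin{equation}\label{transfer}
\iint e^{|F|/\lambda}dP_\theta^n\,d\Pi\le e^D\quad\Longrightarrow\quad\|F\|_{\J,q}\le C_q\lambda(D+D_n),
\end{equation}
because Markov's inequality gives $\J(|F|>\lambda(D+D_n+x))\le e^{-x}$.

On $\Theta_n$ we have $\|\phi_\theta-\phi_0\|_\infty\le\|p_\theta-p_0\|_1\le\varepsilon_n$. Both exponents are continuous and vanish at zero. With $\Log$ the principal logarithm, it follows that for $\theta\in\Theta_n$
\begin{equation}\label{log}
\Psi_\theta(v)-\Psi_0(v)=\Log\frac{\phi_\theta(v)}{\phi_0(v)}\qquad\text{whenever }\inf_{|u|\le|v|}|\phi_0(u)|\ge2\varepsilon_n .
\end{equation}

\subsection{Integration by parts in the posterior}

For $\theta\in\Theta'$ the density \eqref{prior} is bounded below by
\[
\unu(x)=\frac{e^{-1.1\varrho(x)}}{B\max(|x|,1/U)}1_{[-R,R)}(x),\qquad\text{and}\quad\int\unu\to0 .
\]
Let $\mathcal H_n$ be the space of functions $h=\sum_jc_j1_{I_j}/|x|$, summed over $-RU\le j<RU$, with $c_{-1}=c_0=0$. These are the integrable directions in which the prior can be moved.

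\begin{definition}\label{def:adm}
Let $0<a<1/6$ and $M=n^{1/6-a}$. A real function $g$ is \emph{$a$-admissible} if $\|g\|_\infty\le M$ and there is $h\in\mathcal H_n$ such that
\begin{itemize}
\item[(a)] $\|A_0h-(g-P_0g)\|_{L^2(P_0)}\le Mn^{-1/3}$;
\item[(b)] $|h|\le nM\unu$;
\item[(c)] for every $\theta\in\Theta_n$,
\[
|h|*p_\theta\le M\,\unu*p_\theta,\qquad\sum_j\frac{|c_j|}{w_j}(1+|V'(\xi_j)|)\le M\sum_j(1+|V'(\xi_j)|).
\]
\end{itemize}
A family of functions, which may depend on $n$, is \emph{admissible} if for some fixed $a$ and all large $n$ its members are $a$-admissible.
\end{definition}

Conditions (b) and (c) both hold if $|h|\le M\unu$. Linear combinations of members of admissible families, with a bounded number of terms and bounded coefficients, again form an admissible family.

\begin{proposition}\label{prop:stein}
Put $Z(g)=\sqrt n(P_\theta g-\mathbb P_ng)$ and $s_g^2=\operatorname{Var}_{P_0}(g)$. For fixed $a$, $q$ and $\lambda\in\R$, uniformly over $a$-admissible $g$,
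\begin{gather*}
\|Z(g)\|_{\J,q}\lesssim s_g+n^{-a/4},\qquad\big\|E[Z(g)|X]\big\|_{\J,q}\lesssim n^{-a/2},\\
\big\|E[e^{i\lambda Z(g)}|X]-e^{-\lambda^2s_g^2/2}\big\|_{\J,1}\lesssim n^{-a/2}.
\end{gather*}
\end{proposition}

This is proved in Section \ref{sec:stein}. The next two propositions, proved in Sections \ref{sec:exp} and \ref{sec:tail}, supply the admissible functions that we need. Put $\kappa=10^{-6}$.

\begin{proposition}\label{prop:exp}
The real and imaginary parts of the functions $e_v$ with $\omega(v)\le n^\kappa$ form an admissible family.
\end{proposition}

\begin{proposition}\label{prop:tail}
Assume {\rm(M)} with $\beta<1/2$. There is an admissible family $\{g_{t,n}:t\in T\}$ such that $\sup_{t\in T}\|g_{t,n}-g_t\|_{L^2(P_0)}\lesssim U^{\beta-1/2}$ and
\[
\sup_{\theta\in\Theta_n}\sup_{t\in T}\big|N_\theta(t)-N_0(t)-(P_\theta-P_0)g_{t,n}\big|=o(n^{-1/2}).
\]
\end{proposition}

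\subsection{Proof of Theorem \ref{thm:exp}}

Take $m=3/\kappa$ and define
\[
\hat\Psi=\Psi_0+\frac{\phi_n-\phi_0}{\phi_0},\qquad W_n(v)=\frac{Z(e_v)}{\phi_0(v)}1\{\omega(v)\le n^\kappa\},\qquad F_n=\sqrt n(\Psi_\theta-\hat\Psi)-W_n .
\]
If $\theta\in\Theta_n$ and $\omega(v)\le n^\kappa$, then \eqref{log} gives $|F_n(v)|\le\sqrt n\,\varepsilon_n^2\,\omega(v)^2$. For all $\theta$ and $v$,
\[
|F_n(v)|\lesssim\sqrt n\,(BR+|b|+\sigma^2)\,\omega(v)^2 .
\]
By \eqref{transfer}, applied to $b$ and $\sigma$, the bracket has $L^2(\J)$-norm at most $n$. Also $\|\omega^21\{\omega>n^\kappa\}\|_\HH\lesssim n^{-\kappa(m-3)}\le n^{-2}$ and $\J(\theta\notin\Theta_n)\lesssim e^{-D_n}$. Hence $\|F_n\|_\HH\to0$ in $L^1(\J)$.

By Propositions \ref{prop:stein} and \ref{prop:exp}, for $\omega(v),\omega(v')\le n^\kappa$,
\[
\|Z(e_v)\|_{\J,2}\lesssim1,\qquad\|Z(e_v)-Z(e_{v'})\|_{\J,2}\lesssim|v-v'|+n^{-a/4}.
\]
Replace $W_n$ by zero outside $[-K,K]$, and inside by the step function with the same values at the points of a grid of mesh $\delta$. The resulting error in $L^2(\J;\HH)$ tends to zero as $n\to\infty$, then $\delta\to0$, then $K\to\infty$. The same approximation is valid for $\mathbb X$. The last estimate of Proposition \ref{prop:stein}, applied to linear combinations, shows that the posterior characteristic function of the grid values of $W_n$ converges pointwise in probability to that of the grid values of $\mathbb X$. Therefore $d_{BL}(\mathcal L(W_n|X),\mathcal L(\mathbb X))\to0$ in probability.

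The second estimate of Proposition \ref{prop:stein} gives $\|E[W_n|X]\|_\HH\to0$, so $\sqrt n\|\bar\Psi-\hat\Psi\|_\HH\to0$ in probability. This proves the first assertion. The second follows from the central limit theorem in $\HH$, applied to $\sqrt n(\hat\Psi-\Psi_0)$.\qed

\subsection{Proof of Theorem \ref{thm:tail}}

On each component of $T$, replace $t\mapsto g_{t,n}$ by its linear interpolation on an equispaced grid of mesh $\approx1/n$. The conclusions of Proposition \ref{prop:tail} persist, by \eqref{holder} and because $N_\theta-N_0$ has Lipschitz constant $O(B)$ on each component. Put $Z_t=Z(g_{t,n})$ and $\mathbb G_t=\sqrt n(\mathbb P_n-P_0)g_{t,n}$. Then
\begin{equation}\label{decomp}
\sqrt n(N_\theta-N_0)=Z+\mathbb G+F_n,\qquad\sup_T|F_n|\to0\ \text{ in }L^1(\J).
\end{equation}
Here we used that $\sup_T|F_n|\le n$ also outside $\Theta_n$.

By Proposition \ref{prop:stein}, Bernstein's inequality and \eqref{holder}, there is $c>0$ such that for every $q$
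\[
\|Z_t-Z_{t'}\|_{\J,q}+\|\mathbb G_t-\mathbb G_{t'}\|_{L^q(P_0^n)}\lesssim|t-t'|^{1/2-\beta}+n^{-c}.
\]
For $|t-t'|\gtrsim1/n$ the right side is $\lesssim|t-t'|^\alpha$, where $\alpha=\min(c,1/2-\beta)$. By linear interpolation, the left side is $\lesssim|t-t'|^\alpha$ for all $t,t'$. Kolmogorov's continuity theorem now bounds the $C^{\alpha/2}(T)$-norm of $Z$ in $L^1(\J)$, and that of $\mathbb G$ in $L^1(P_0^n)$. This gives tightness in $C(T)$.

The finite-dimensional posterior distributions of $Z$ converge in probability to those of $\mathbb N$, by Proposition \ref{prop:stein}. Those of $\mathbb G$ converge by the central limit theorem, since $g_{t,n}\to g_t$ in $L^2(P_0)$. Finally, $E[Z|X]$ tends to zero in probability at each $t$ and has H\"older norm bounded in probability, so it tends to zero uniformly. By \eqref{decomp}, $\sqrt n(\bar N-N_0)-\mathbb G\to0$ uniformly in probability. Both assertions follow.\qed

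\subsection{Proof of Proposition \ref{prop:info}}

For $h\in\mathcal H_n$ the ratio $h/\nu_0$ is bounded. Trigonometric polynomials are dense in $L^2(P_0)$. Proposition \ref{prop:exp} and condition (a) therefore show that the scores $A_0h$ are dense among the centred functions in $L^2(P_0)$. Consequently $\mathcal I(\psi)=\operatorname{Var}_{P_0}(g)$ as soon as $g$ is centred and $\int g\,(h*p_0)=\int\psi h$ for all $h$ in the definition of $\mathcal I$.

In (i) this holds for $g=\D\psi$, because $\int g(x+y)P_0(dy)=\psi(x)$. For $g=g_t$ it follows from \eqref{xp}:
\[
\int g_t\,(h*p_0)=\langle\gamma_t,x(h*p_0)-k_0*h*p_0\rangle=\langle\gamma_t,(xh)*p_0\rangle=\int\psi_th .
\]
In the remaining cases of (ii), \eqref{energy} or \eqref{symbol} gives $|\phi_0(z)|\lesssim\jb u^{-1/2}$ on $\Sigma_{0.55}$. By \eqref{scorebd}, $\|A_0h\|_{L^2(P_0)}\lesssim\|h\|_{H^{-1/2}}$ for smooth $h$ supported in a fixed bounded neighbourhood of $t$. A finite bound $\mathcal I(\psi_t)$ would then imply that $\psi_t$ is locally in $H^{1/2}$ near $t$, which is false for a function with a jump.\qed

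\section{Proof of Proposition \ref{prop:loc}}\label{sec:loc}

\subsection{Prior mass}

\begin{lemma}\label{lem:mass}
There is a set $\mathcal A$ of parameters with $-\log\Pi(\mathcal A)\preceq n^{1/3}$, and there are laws $P'_\theta$, $\theta\in\mathcal A$, such that $\|P_\theta'-P_0\|_{TV}\le n^{-2}$ and $\KL(P'_\theta,P_\theta)\preceq n^{-2/3}$.
\end{lemma}

\begin{proof}
Let $\eta=e^{-\log^2n}$. In each case we choose $b_*,\sigma_*,\nu_*$ such that $|b_*|\preceq1$, $\eta\le\sigma_*\lesssim1$ and
\begin{equation}\label{interior}
\sup_{0<|x|\le R}\big|\log(|x|\nu_*(x))+\varrho(x)\big|=o(\log B).
\end{equation}
Let $w_{*j}$ be the average of $|x|\nu_*$ over $I_j$, and put
\[
\mathcal A=\big\{\theta:\ |b-b_*|\le\eta,\ \ 0\le\sigma-\sigma_*\le\eta,\ \ |w_j/w_{*j}-1|\le1/n\text{ for all }j\big\}.
\]
Suppose $|\tau_\pm-\tau_{0,\pm}|\le1/n$. By \eqref{interior}, the condition on $w_j$ then asks $\xi_j$ to lie in a subinterval of $[-1/2,1/2]$ of length at least $n^{-2}$. Hence $-\log\Pi(\mathcal A)\lesssim RU\log n+b_*^2\preceq n^{1/3}$.

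\emph{Case} (M). Take $b_*=0$, $\sigma_*=\eta$ and $\nu_*=\nu_0$. Obtain $P'_\theta$ from $P_\theta$ by replacing $\nu$ with $\nu_0$ on $\{\eta^2<|x|\le R\}$. The divergence between the two laws is at most that between the Poisson processes of jumps in this set. Therefore
\[
\KL(P'_\theta,P_\theta)\le\int_{\eta^2<|x|\le R}\frac{(\nu_0-\nu)^2}\nu\lesssim U^{-2}\log(1/\eta).
\]
We pass from $P_\theta'$ to $P_0$ in three steps and bound the cost of each in total variation. Replacing $\nu$ by $\nu_0$ on $\{|x|\le\eta^2\}$ shifts the $N(0,\sigma^2)$ summand by an independent variable of mean absolute value $O(\eta^2)$, at cost $O(\eta)$. Adding the jumps larger than $R$ costs $O(e^{-cR})$. Removing the summand $N(b,\sigma^2)$ costs $O(\eta^c)$. For this last step, note that $\nu_0\ge ce^{-2\varrho}/x$ on $(0,\infty)$. So $P_0$ has a gamma factor of some shape $c<1$, and $\|p_0(\cdot-x)-p_0\|_1\lesssim|x|^c$.

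\emph{Case} (S). Let $L=\exp\{(\log n)^{0.6}\}$ and $\delta=L^{-5}$. As in \cite{AR01}, we first replace the small jumps by a Brownian term. Put
\begin{gather*}
b_*=\mu_0-\int_{|x|>\delta}x\nu_0,\qquad\sigma_*^2=\sigma_0^2+\int_{|x|\le\delta}x^2\nu_0+\delta,\\
\nu_1=\nu_01_{\{|x|>\delta\}}+|x|^{-1}1_{\{|x|\le\delta\}}.
\end{gather*}
Then $|b_*|\lesssim1/\delta$. Let $\Psi_1$ be the exponent, of the same form as $\Psi_\theta$, with parameters $(b_*,\sigma_*,\nu_1)$. The function $\Psi_0-\Psi_1$ is entire, and Taylor's formula bounds it by $C\delta\jb u^3$ on $\Sigma_2$.

We correct the remaining error at low frequencies by the real function
\[
f=\F^{-1}[(\Psi_0-\Psi_1)m_{[-2L,2L]}].
\]
It satisfies $\int f=0$ and, by \eqref{cutoff}, $|f|\le C\delta L^4e^{-2\varrho}\le\nu_1/2$. So $\nu_*=\nu_1+f$ satisfies \eqref{interior}, with left side $O(\log L)$. The exponent of $(b_*,\sigma_*,\nu_*)$ is $\Psi_*=\Psi_1+\F f$. For $\theta\in\mathcal A$ and $z\in\Sigma_{0.55}$ we have four estimates.
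\begin{enumerate}
\item For $|u|\le L$, \eqref{cutoff} gives $|\Psi_*(z)-\Psi_0(z)|\lesssim e^{-C_0^2L^2}$.
\item For $|u|\le1/\delta$ we have $|\Psi_\theta(z)-\Psi_*(z)|\preceq1/U$. Indeed, $(e^{izx}-1)/x$ and its $x$-derivative are $O(\jb u^2e^{0.55\varrho})$, and $|x\nu_*|\preceq e^{-0.9\varrho}$. On $[-R,R)$, the function $x\nu$ is the cellwise average of $x\nu_*$ up to a factor $1+O(1/n)$.
\item For all $u$, $|e^{\Psi_*(z)}|\lesssim e^{-\E_y(u)/2}$. This follows from the choice of $\sigma_*$, from $\nu_*\ge\nu_0/2$ on $\{|x|>\delta\}$, and from (1) at $u=0$.
\item For all $u$, $|\phi_\theta(z)|\lesssim e^{-\delta u^2/2}$. This follows from $\sigma^2\ge\delta$ and from (1) and (2) at $u=0$.
\end{enumerate}
By (S) and \eqref{energy}, $\int_{|u|>L}e^{-\E_y}$ is smaller than every power of $1/n$. So is $\int_{|u|>1/\delta}e^{-\delta u^2}$. Plancherel's theorem now gives
\begin{equation}\label{weightedL2}
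\|e^{0.55\varrho}(p_\theta-p_0)\|_2\preceq1/U .
\end{equation}

For $\theta\in\mathcal A$ we have $\nu\ge\unu$. Thus $P_\theta$ is the convolution of the compound Poisson law with L\'evy density $\unu$ and some law $P''$. Since $\int\unu\to0$, we have $p_\theta\ge\frac12\unu*P''$ and, by \eqref{weightedL2}, $\|P''-P_0\|_{TV}\to0$. Hence $p_\theta\gtrsim(BR)^{-1}e^{-1.1\varrho}$ on $I=[-R/2,R/2]$. Take $P_\theta'=P_0(\cdot\,|\,I)$. By Jensen's inequality,
\[
\KL(P'_\theta,P_\theta)\le\log\int_I\frac{p_0^2}{P_0(I)^2p_\theta}\le\int_I\frac{(p_0-p_\theta)^2}{p_\theta}+P_\theta(I^c)-2\log P_0(I).
\]
By \eqref{weightedL2} the first term is $\preceq U^{-2}$. The other two terms, and $\|P'_\theta-P_0\|_{TV}$, are $O(e^{-cR})$.
\end{proof}

\subsection{Domination and contraction}

Let
\[
\bar P_n=\int P_\theta^n\,d\Pi,\qquad Q_n=\Pi(\mathcal A)^{-1}\int_{\mathcal A}(P_\theta')^n\,d\Pi .
\]
Then $\|Q_n-P_0^n\|_{TV}\le1/n$. Joint convexity of the divergence gives
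\[
\KL(Q_n,\bar P_n)\le-\log\Pi(\mathcal A)+n\sup_{\mathcal A}\KL(P'_\theta,P_\theta)\le D_n/\log n
\]
for some $D_n$ with $RU\log n\le D_n\preceq n^{1/3}$. The event $E_n=\{dP_0^n/d\bar P_n>e^{D_n}\}$ has $\bar P_n(E_n)\le e^{-D_n}$. The data processing inequality for $1_{E_n}$ gives $Q_n(E_n)\le(\KL(Q_n,\bar P_n)+\log2)/D_n\to0$, and so $P_0^n(E_n)\to0$. Since $\bar P_n(dX)\Pi(d\theta|X)=P_\theta^n(dX)\Pi(d\theta)$, the asserted domination holds for every $\Omega_n\subset E_n^c$.

The set $\mathcal S=\{|b|\le n,\ e^{-2D_n}\le\sigma\le n\}$ satisfies $\Pi(\mathcal S^c)\le2e^{-2D_n}$. On $\mathcal S$, changing $b$, $\sigma$, $w_{-1}$ or $w_0$ by at most $e^{-3D_n}$ changes $P_\theta$ by $O(e^{-D_n})$ in total variation, because of the Gaussian summand. Changing all other $w_j$ by at most $n^{-2}$ changes $\nu$ by $O(n^{-2}\log n)$ in $L^1$, and changes $P_\theta$ by the same order. As $w_j\le B$, the set $\{P_\theta:\theta\in\mathcal S\}$ is covered by $e^{CD_n}$ Hellinger balls of radius $n^{-1/2}$, where we may take $C\ge1$.

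We use the following standard fact \cite[Theorem 7.1]{GGV00}. If a class of laws is covered by $e^{n\epsilon^2}$ Hellinger balls of radius $\epsilon$, and $n\epsilon^2\to\infty$, then there are tests of $P_0$ whose type I error tends to zero and whose type II error is at most $e^{-2n\epsilon^2}$ at all members with $d_H(P,P_0)>C'\epsilon$. Here $C'$ is universal. Apply this with $n\epsilon^2=CD_n$, put $\varepsilon_n=2C'\epsilon$, and let $\Omega_n$ be the part of $E_n^c$ on which the test accepts. Domination gives $\J(\theta\notin\Theta_n)\le3e^{-D_n}$.

\subsection{The tail parameters}

Let $\theta\in\Theta_n$. The jump part of $\Psi_\theta(v)$ has modulus at most $2BR|v|$. Applying \eqref{log} at $v=1$ gives $|b|+\sigma^2\preceq1$, and so $|\Psi_\theta(v)|\preceq\jb v^2$. If $C_0^2v^2\le\frac16\log n$, then \eqref{energy} and \eqref{log} give $|\Psi_\theta(v)-\Psi_0(v)|\preceq n^{-1/6}$.

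Take $\psi(x)=x^4e^{-(x-x_*)^2}$ with $x_*=(\log n)^{3/4}$. Then $|\F\psi(v)|\lesssim(x_*+|v|)^4e^{-v^2/4}$, and \eqref{functional} shows that $|\int\psi(\nu-\nu_0)|\le n^{-c}$. Assumption \ref{ass} gives $\int\psi\nu_0\ge e^{-(1+o(1))\tau_{0,+}x_*}$. If $\tau_+>1.1\tau_{0,+}$, then $\int\psi\nu\le Be^{-(1.1+o(1))\tau_{0,+}x_*}$. These three bounds are incompatible, because $\log B=o(x_*)$ and $x_*=o(\log n)$. The same argument applies to $\tau_-$.\qed

\section{Proof of Proposition \ref{prop:stein}}\label{sec:stein}

Subtracting a constant, we may assume that $P_0g=0$ and $\|g\|_\infty\le2M$. Let $h$ be as in Definition \ref{def:adm}. Integrating the first inequality in (c) gives $\|h\|_1\le M$.

For $\theta\in\Theta'$ put $S=(\unu*p_\theta)/p_\theta$. Split off from $P_\theta$ the compound Poisson factor with L\'evy density $\unu$. Then $S$ is the conditional expectation of the number of jumps of this factor, given the total sum. By Jensen's inequality,
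\begin{equation}\label{Sexp}
P_\theta e^{2S}\le\exp\Big\{(e^2-1)\int\unu\Big\}\le2 .
\end{equation}

\subsection{The score at a posterior draw}

Let $\theta\in\Theta_n$, and put $r=A_\theta h-g$, $r_0=A_0h-g$ and $d=\sqrt{p_\theta}-\sqrt{p_0}$. By (c), $|r|\le M(S+3)$. Moreover
\[
rp_\theta=h*(p_\theta-p_0)-\Big(g+\int h\Big)(p_\theta-p_0)+r_0p_0 .
\]
We use $|p_\theta-p_0|\le2|d|\sqrt{p_\theta}+d^2$ and $\sqrt{p_0}\le\sqrt{p_\theta}+|d|$, and apply the Cauchy--Schwarz inequality to the convolution. Together with (c) this gives $|r|\le r_1+r_2$, where
\[
r_1=\frac{2\sqrt{MS\,(|h|*d^2)}+6M|d|+|r_0|\sqrt{p_0}}{\sqrt{p_\theta}},\qquad r_2=\frac{|h|*d^2+3Md^2+|r_0d|\sqrt{p_0}}{p_\theta}.
\]
It follows that $r^2\le r_1^2+2|r|r_2$. Integrate this over $\{S\le R\}$, and use \eqref{Sexp} on the complement. With (a) we obtain
\begin{equation}\label{rvar}
P_\theta r^2\lesssim R\big(M^2\|d\|_2^2+\|r_0\|_{L^2(P_0)}^2\big)+M^2e^{-R}\preceq M^2n^{-2/3}.
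\end{equation}

The centred function $\tilde r=r-P_\theta r=A_\theta h-(g-P_\theta g)$ satisfies $|\tilde r|\lesssim M(S+1)$. We use $e^x\le1+x+x^2e^{|x|}$ and split again at $S=R$. Then \eqref{Sexp} and \eqref{rvar} give $P_\theta e^{\pm\tilde r/(MR)}\le1+n^{-2/3+o(1)}$. By independence and \eqref{transfer},
\begin{equation}\label{rsum}
\Big\|1_{\Theta_n}\sum_i\tilde r(X_i)\Big\|_{\J,q}\preceq Mn^{1/3}=n^{1/2-a}.
\end{equation}
Further, $\Gamma=P_\theta(gA_\theta h)=P_\theta g^2+P_\theta(gr)$ satisfies
\begin{equation}\label{Gamma}
|\Gamma-s_g^2|\preceq M^2n^{-1/3}=n^{-2a}\qquad\text{on }\Theta_n .
\end{equation}

\subsection{The score of the prior}

Let $\pi_\tau$ be the prior density of $(w_j)$ given $\tau_\pm$. It is smooth and has compact support in the open orthant. With $\partial_h=\sum_jc_j\partial/\partial w_j$, we have on its positivity set
\[
|\partial_h\log\pi_\tau|\le\sum_j\frac{|c_j|}{w_j}(1+|V'(\xi_j)|).
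\]
Put $\bar V=\sum_jV(\xi_j)$. Then $\int e^{\bar V/2}d\Pi\le C^{RU}$, so \eqref{transfer} gives $\|\bar V\|_{\J,q}\preceq n^{1/3}$. Since $|V'|\le2V\log^2V$ and $V\ge e$, we have $\sum_j(1+|V'(\xi_j)|)\le3\bar V\log^2\bar V$. Condition (c) now gives
\begin{equation}\label{priorscore}
\|1_{\Theta_n}\partial_h\log\pi_\tau\|_{\J,q}\preceq n^{1/2-a}.
\end{equation}

On all of $\Theta'$, condition (b) gives $|\tilde r|\lesssim nM(S+1)$ and $|\partial_h\log\pi_\tau|\lesssim nM\bar V^2$, and we have $|\Gamma|\le4M^2$. By \eqref{Sexp} and \eqref{transfer}, the quantities in \eqref{rsum}--\eqref{priorscore}, restricted to $\Theta'$, thus have $L^{2q}(\J)$-norms of polynomial size in $n$. Since $\J(\theta\notin\Theta_n)\lesssim e^{-D_n}$, the set $\Theta'\setminus\Theta_n$ contributes less than every power of $1/n$ to their $L^q(\J)$-norms.

\subsection{Stein's equation}

Write $Z=Z(g)$, so that $|Z|\le4M\sqrt n$. We have
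\[
\partial_hZ=\sqrt n\,\Gamma,\qquad\partial_h\sum_i\log p_\theta(X_i)=\sum_iA_\theta h(X_i)=-\sqrt n\,Z+\sum_i\tilde r(X_i).
\]
Let $\Phi$ be a $C^1$ function, and fix $b$, $\sigma$ and $\tau_\pm$. The integral of $\partial_h[\Phi(Z)\pi_\tau\prod_ip_\theta(X_i)]$ over $(w_j)$ vanishes. The set $\Theta'$ restricts only $\tau_\pm$, so we may integrate this identity over the remaining parameters in $\Theta'$. We obtain
\begin{equation}\label{stein}
E[Z\Phi(Z)|X]=E\big[(s_g^2+\eta_1)\Phi'(Z)+\eta_2\Phi(Z)\,\big|\,X\big],
\end{equation}
where
\[
\eta_1=1_{\Theta'}\Gamma-s_g^2,\qquad\eta_2=\frac{1_{\Theta'}}{\sqrt n}\Big(\sum_i\tilde r(X_i)+\partial_h\log\pi_\tau\Big)+(1-1_{\Theta'})Z .
\]
The preceding bounds show that $\|\eta_1\|_{\J,q}+\|\eta_2\|_{\J,q}\lesssim n^{-a/2}$.

The choice $\Phi=1$ gives the second assertion. For $\Phi(x)=x^{q-1}$ with $q$ even, H\"older's inequality gives
\[
\|Z\|_{\J,q}^2\lesssim s_g^2+n^{-a/2}+n^{-a/2}\|Z\|_{\J,q},
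\]
which implies the first. Finally take $\Phi(x)=e^{i\lambda x}$. The function $f(\lambda)=E[e^{i\lambda Z}|X]$ then satisfies
\[
|f'(\lambda)+\lambda s_g^2f(\lambda)|\le E\big[\,|\lambda\eta_1|+|\eta_2|\,\big|\,X\big],\qquad f(0)=1 .
\]
Integrating this differential inequality gives the third assertion.\qed

\section{Proof of Proposition \ref{prop:exp}}\label{sec:exp}

\subsection{Discretising a direction}

Let $\Pj$ be the operator that averages a function over each cell $I_j$, $j\in\mathbb Z$. Let $J$ be the union of the cells with $j\notin\{-1,0\}$ and $\varrho(x_j)\le0.6\log n$. For a real function $h$ put
\[
h^\flat=x^{-1}\Pj(xh)1_J\in\mathcal H_n .
\]
Since $e^{0.2\varrho}\lesssim n^{0.12}$ on $J$,
\begin{equation}\label{flat}
|h^\flat|\preceq n^{0.12}\|e^{0.9\varrho}xh\|_\infty\,\unu .
\end{equation}
For $0<\alpha\le1$ define the weighted H\"older norm
\[
\|f\|_{(\alpha)}=\sup_{x\in\R,\ 0<|s|\le1}e^{0.9\varrho(x)}\Big(|f(x)|+\frac{|f(x+s)-f(x)|}{|s|^\alpha}\Big).
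\]

\begin{lemma}\label{lem:disc}
For $h\in L^1$ we have $\|A_0(h-h^\flat)\|_{L^2(P_0)}\preceq\|xh\|_{(\alpha)}(U^{-\alpha}+n^{-0.21})$.
\end{lemma}

\begin{proof}
Let $\|xh\|_{(\alpha)}=1$. The continuous function $xh$ vanishes at $0$, because $h$ is integrable. So $f=x(h-h^\flat)$ satisfies $|f|\lesssim\min(|x|,1/U)^\alpha e^{-0.9\varrho}$ on $J\cup I_{-1}\cup I_0$. Elsewhere $|f|\le e^{-0.9\varrho}$ and $\varrho>0.6\log n$.

Under (M), \eqref{scorebd} bounds the squared norm by
\[
C\int f^2e^{1.1\varrho}|x|^{-1}\preceq U^{-2\alpha}+n^{-0.42}.
\]
Under (S) we have $e^{0.55\varrho}p_0\in L^2$ by \eqref{energy}. Then \eqref{scorebd} and Young's inequality bound the norm by $C\int|f|e^{0.55\varrho}|x|^{-1}\preceq U^{-\alpha}+n^{-0.21}$.
\end{proof}

We shall construct, for $\omega(v)\le n^\kappa$, complex functions $h_v\in L^1$ with
\begin{equation}\label{goal}
\|xh_v\|_{(1)}\le n^{0.03},\qquad\|A_0h_v-(e_v-\phi_0(v))\|_{L^2(P_0)}\lesssim1/n .
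\end{equation}
By \eqref{flat} and Lemma \ref{lem:disc}, applied to real and imaginary parts, this proves the proposition with $a=0.01$.

\subsection{The mildly ill-posed case}

The function $f_v=(e_v-1)\nu_0$ is integrable, and $\F f_v(u)=\Psi_0(u+v)-\Psi_0(u)$. Hence $\exp^*(f_v)*p_0=e_vp_0$. The function $h_v=\exp^*(f_v)-\delta_0$ therefore satisfies
\begin{equation}\label{exact}
A_0h_v=e_v-\phi_0(v),\qquad xh_v=((e_v-1)k_0)*\exp^*(f_v).
\end{equation}
We have $\int e^{0.9\varrho}|f_v|\le C+2\beta\log\jb v$. So the total variation of $\exp^*(f_v)$, weighted by $e^{0.9\varrho}$, is $O(\jb v^{2\beta})$. The function $(e_v-1)k_0$ is continuous. It is bounded by $C\min(|v|,1)e^{-0.9\varrho}$, and its derivative by $C|v|e^{-0.9\varrho}$. It follows that
\begin{equation}\label{hvnorm}
\|xh_v\|_{(\alpha)}\lesssim|v|\jb v^{2\beta+\alpha-1},\qquad v\in\R,\ 0<\alpha\le1 .
\end{equation}
Since $\omega(v)\approx\jb v^{1+\beta}$, this gives \eqref{goal}.

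\subsection{The severely ill-posed case}

Let $\lambda=\sqrt{\log n}$ and $A=\{u:\sqrt{\E(u)}\le6\lambda\}$. Define $h_v$ by
\[
\F h_v(z)=m_A(z)\frac{\phi_0(z+v)}{\phi_0(z)},\qquad z\in\Sigma_{0.95}.
\]
The condition $\omega(v)\le n^\kappa$ implies $\sqrt{\E(v)}\le10^{-3}\lambda$. Subadditivity gives $\E_y(u+v)\ge\E_y(u)-2\sqrt{\E_y(u)\E_y(v)}$. By \eqref{energy},
\begin{equation}\label{ratio}
\Big|\frac{\phi_0(z+v)}{\phi_0(z)}\Big|\le\exp\Big\{4\big(\sqrt{\E(u)}+C\big)\big(10^{-3}\lambda+C\big)\Big\}.
\end{equation}
Where $\sqrt{\E(u)}\le7\lambda$, this is at most $n^{0.028+o(1)}$, and (S) gives $|u|\preceq1$. Elsewhere \eqref{ratio} is at most $e^{\E(u)/100}$, while \eqref{cutoff} and the Lipschitz property of $\sqrt\E$ give
\[
|m_A(z)|\lesssim\exp\{-(\sqrt{\E(u)}-6\lambda)^2\}\le e^{-\E(u)/49}.
\]
Hence $\int\jb u|\F h_v(u+iy)|\,du\preceq n^{0.028}$. So $|h_v|+|h_v'|\preceq n^{0.028}e^{-0.95\varrho}$, which gives the first part of \eqref{goal}.

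The function $(A_0h_v-e_v+\phi_0(v))p_0$ has Fourier transform
\[
(m_A(z)-1)\phi_0(z+v)-(m_A(0)-1)\phi_0(v)\phi_0(z).
\]
Where $\sqrt{\E(u)}\le5\lambda$, we have $|m_A(z)-1|\lesssim1/n$ by \eqref{cutoff}. Elsewhere $\E(u+v)\ge16\log n$, so $|\phi_0(z+v)|\lesssim n^{-4}e^{-\E(u+v)/4}$ by \eqref{energy}. The transform therefore has $L^2$-norm $O(1/n)$ on the horizontal lines in $\Sigma_{0.55}$. Since $p_0\gtrsim e^{-1.1\varrho}$, the second part of \eqref{goal} follows.\qed

\section{Proof of Proposition \ref{prop:tail}}\label{sec:tail}

Throughout this section (M) holds with $\beta<1/2$, and all bounds are uniform in $t\in T$.

\subsection{Step functions and commutators}

By \eqref{symbol}, $\|p_0*f\|_2\approx\|f\|_{H^{-\beta}}$. Let $\mathcal V=\Pj L^2$ be the space of step functions. The Fourier transform of $s\in\mathcal V$ is a $2\pi U$-periodic function times $\F1_{I_0}$, and $|\F1_{I_0}|\ge2/(\pi U)$ on $[-\pi U,\pi U]$. Thus a fixed fraction of $\|\F s\|_2$ lies in that interval. It follows that
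\begin{equation}\label{inverse}
U^{-\beta}\|s\|_2\lesssim\|s\|_{H^{-\beta}}\approx\|1_{[-\pi U,\pi U]}\phi_0\F s\|_2,\qquad s\in\mathcal V.
\end{equation}
Also $\|s\|_\ell\le U^{1/2-1/\ell}\|s\|_2$ for $2\le\ell\le\infty$. Poincar\'e's inequality, interpolation and duality give, for $0\le r\le1$,
\begin{equation}\label{jackson}
\|f-\Pj f\|_2\lesssim U^{-r}\|f\|_{H^r},\qquad\|f-\Pj f\|_{H^{-\beta}}\lesssim U^{-\beta}\|f-\Pj f\|_2 .
\end{equation}
The jump of $k_0$ is at a cell boundary, so $k_0-\Pj k_0$ is $O(1/U)$ in $L^2$ and in $L^\infty$.

\begin{lemma}\label{lem:comm}
Let $\chi\in H^2$ have compact support. For $s\in L^2$ there is a function $\mathcal C_\chi s$ such that $\chi\cdot(p_0*s)=p_0*(\chi s+\mathcal C_\chi s)$ and
\[
\|e^{-yx}\mathcal C_\chi s\|_{H^{1-\beta}}\le C(\chi)\|s\|_{H^{-\beta}},\qquad iy\in\Sigma_{0.95}.
\]
\end{lemma}

\begin{proof}
The Fourier transform of $\mathcal C_\chi s$ has to be the analytic function
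\[
\frac{\F[\chi\cdot(p_0*s)](z)}{\phi_0(z)}-\F[\chi s](z)=\frac1{2\pi}\int\F\chi(z-v)\Big(\frac{\phi_0(v)}{\phi_0(z)}-1\Big)\F s(v)\,dv .
\]
We claim that $|\phi_0(v)/\phi_0(z)-1|\lesssim\jb{u-v}\jb u^{\beta-1}\jb v^{-\beta}$. If $|u-v|\le\jb u/2$, this follows from the bound on $\Psi_0'$ in \eqref{symbol}. Otherwise $\jb u+\jb v\lesssim\jb{u-v}$, and it follows from the bound on $|\phi_0|$. Since $e^{-yx}\chi\in H^2$, the function $\jb u\F\chi(u+iy)$ is integrable in $u$. Young's inequality and the Paley--Wiener principle complete the proof.
\end{proof}

\begin{lemma}\label{lem:local}
We have $x^3p_0\in H^2$, $\|(x-t)\gamma_t'\|_2\lesssim1$ and $\|(x-t)^2g_t'\|_{H^1}\lesssim1$. Moreover $(\K f)'=-\beta f+\K_1f$, where $\K$ and $\K_1$ are bounded operators from $L^2$ to $H^1$.
\end{lemma}

\begin{proof}
The last statement follows from \eqref{symbol}. The function $xk_0$ is continuous with derivative of bounded variation, and $x^2k_0\in H^2$. Hence $|\Psi_0''|\lesssim\jb u^{-2}$ and $\jb u^2\Psi_0'''\in L^2$. It follows that $\jb u^2\phi_0'''\in L^2$, which is the first claim, and that $|(1/\phi_0)''|\lesssim\jb u^{\beta-2}$.

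The operator $\D$ acts on tempered distributions, and $\Psi_0'=i\F k_0$ gives $\D(xf)=x\D f-\K\D f$ for $f\in L^2$. Thus $g_t=\D\psi_t$ and $\F g_t'=\pm e^{iut}/\phi_0(-u)$. So $|\F[(x-t)^2g_t']|\lesssim\jb u^{\beta-2}$, which gives the third claim because $\beta<1/2$. The same identity gives
\[
(x-t)\gamma_t=\D\big((1-t/x)\psi_t\big)+\K\gamma_t .
\]
The derivative of $(1-t/x)\psi_t$ is $t\psi_t/x^2$, whose Fourier transform is $O(\jb u^{-1})$. So $((x-t)\gamma_t)'$ is bounded in $L^2$, and the second claim follows.
\end{proof}

\subsection{Stability}

For $\theta\in\Theta_n$ put $k=x\nu\in\mathcal V$, $s_\theta=k-\Pj k_0\in\mathcal V$ and $\bar p=p_\theta-p_0$. Differentiating $\phi_\theta$ gives $xp_\theta=k*p_\theta+bp_\theta-\sigma^2p_\theta'$. Subtracting \eqref{xp}, we find
\begin{equation}\label{identity}
p_0*(k-k_0)=x\bar p-k*\bar p-\rho,
\end{equation}
where $\rho=bp_\theta-\sigma^2p_\theta'$ satisfies $\|\rho\|_1\le|b|+\sigma$.

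\begin{lemma}\label{lem:stab}
Uniformly in $\theta\in\Theta_n$,
\[
|b|+\sigma\preceq n^{-2/3},\quad\|s_\theta\|_{H^{-\beta}}\preceq n^{-1/3},\quad\|k-k_0\|_2\preceq n^{(\beta-1)/3},\quad\|k-k_0\|_\infty\to0 .
\]
\end{lemma}

\begin{proof}
Since $\beta<1/2$, \eqref{log} applies at $v=n^{2/3}$ and gives $|\Psi_\theta(v)-\Psi_0(v)|\le1$. The jump parts of both exponents are $O(B\log n)$ at this point. Hence $|b|v+\sigma^2v^2\preceq1$, which is the first bound.

Write $P_\theta=P^\circ*N(b,\sigma^2)$, where $P^\circ$ is the law of the sum of the jumps. As in \eqref{xp}, the measure $x^2P^\circ$ has a density bounded by $\|xk\|_\infty+\|k\|_2^2\preceq1$. The measure $x^2N(0,\sigma^2)$ has a density bounded by $\sigma$. Therefore $(x-b)^2p_\theta\preceq1$, and $x^2(p_\theta+p_0)\preceq1$ for $|x|\ge n^{-1/2}$. The restriction of $x\bar p$ to this set thus has $L^2$-norm $\preceq d_H(P_\theta,P_0)\preceq n^{-1/3}$. Likewise $\|k*\bar p\|_2\le\|k\|_2\|\bar p\|_1\preceq n^{-1/3}$.

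The rest of $x\bar p$, and also $\rho$, have $L^1$-norm at most $n^{-1/2}$. Their Fourier transforms therefore have norm $O(\sqrt{U/n})$ in $L^2[-\pi U,\pi U]$. Now \eqref{identity} and \eqref{inverse} give the second bound. It implies $\|s_\theta\|_2\preceq n^{(\beta-1)/3}$ and $\|s_\theta\|_\infty\preceq n^{(\beta-1/2)/3}$, and the last two claims follow.
\end{proof}

Fix $\ell>1/\beta$ so close to $1/\beta$ that
\begin{equation}\label{ell}
\tfrac12-\tfrac1\ell+(2\beta-\tfrac12)_+<\tfrac12 .
\end{equation}
This is possible because the left side equals $\max(\beta,\frac12-\beta)$ at $\ell=1/\beta$. Let $\ell'$ be the conjugate exponent.

\begin{lemma}\label{lem:dom}
We have $p_0\in L^{\ell'}$. If $h$ is supported in a fixed interval $[-K,K]$, then $|h|*p_\theta\lesssim B\|h\|_\ell\,\unu*p_\theta$ for all $\theta\in\Theta_n$.
\end{lemma}

\begin{proof}
Choose $0<c'_\pm<c_\pm$ with $c_+'+c_-'>1/\ell$. Choose $\delta\in(0,1]$ such that $|k_0|\ge c_\pm'+\delta$ on $\pm(0,\delta]$. Let $Q$ be the driftless pure jump law whose L\'evy density is $c'_\pm/|x|$ on these two intervals and zero elsewhere. It is a convolution factor of $P_0$ and, by Lemma \ref{lem:stab}, of every $P_\theta$ with $\theta\in\Theta_n$.

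Up to an integrable function, its L\'evy density is that of a difference of two gamma variables with shapes $c'_\pm$. So $Q$ is the convolution of the law of that difference with a finite signed measure. A gamma density of shape $c$ lies in $L^r$ if $1-1/r<c$. By Young's inequality $Q$ has a density $f\in L^{\ell'}$, and so $p_0\in L^{\ell'}$.

Write $\mathbf 1_K=1_{[-K,K]}$. The identity \eqref{xp} for $Q$ gives $f\le\mathbf 1_1*f$ outside $[-1,1]$. Splitting $f$ accordingly and using H\"older's inequality,
\[
|h|*f\le\|h\|_\ell\|f\|_{\ell'}\mathbf 1_{K+1}+\|h\|_1\,\mathbf 1_{K+1}*f\lesssim\|h\|_\ell\,\mathbf 1_{K+2}*f .
\]
The last step uses $Q([-1,1])>0$. Now convolve with the complementary factor of $P_\theta$, and use $\mathbf 1_{K+2}\lesssim B\unu$.
\end{proof}

\subsection{Linearisation}

By \eqref{inverse} the space $p_0*\mathcal V$ is closed in $L^2$. Let $p_0*s_t$, with $s_t\in\mathcal V$, be the orthogonal projection of $\gamma_t$ onto it, and put $r_t=\gamma_t-p_0*s_t$. We claim that, for some $a_0>0$,
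\begin{equation}\label{galerkin}
\|r_t\|_2\lesssim U^{\beta-1/2},\qquad\|s_t\|_{H^{-\beta}}\lesssim1,\qquad\|s_t\|_\ell\le M_0:=n^{1/6-a_0}.
\end{equation}
The second bound follows from $\|\gamma_t\|_2\lesssim1$. For the others let $\F f=1_{[-U,U]}\F\gamma_t/\phi_0$. Since $|\F\gamma_t(u)|\lesssim|u|^{\beta-1}$ for $|u|\ge1$,
\[
\|\gamma_t-p_0*f\|_2\lesssim U^{\beta-1/2},\qquad\|f\|_{H^1}\lesssim U^{2\beta+1/2},\qquad\|f\|_2\preceq U^{(2\beta-1/2)_+}.
\]
By \eqref{jackson}, $\|\gamma_t-p_0*\Pj f\|_2\lesssim U^{\beta-1/2}$. This proves the first bound and shows that $\|s_t-\Pj f\|_{H^{-\beta}}\lesssim U^{\beta-1/2}$. By \eqref{inverse}, $\|s_t\|_2\preceq U^{(2\beta-1/2)_+}$, and \eqref{ell} gives the third bound.

Choose $\chi_1,\chi_2\in C_c^\infty(\R\setminus\{0\})$ such that $\chi_1=1$ near $T$ and $\chi_2=1$ near the support of $\chi_1$. Define
\[
\bar\gamma=\gamma_t-\chi_1r_t=\chi_1\cdot(p_0*s_t)+(1-\chi_1)\gamma_t,\qquad g_{t,n}=G\bar\gamma .
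\]
Then $\|g_{t,n}-g_t\|_{L^2(P_0)}\lesssim U^{\beta-1/2}$, as required. By Lemma \ref{lem:local}, $(1-\chi_1)\gamma_t$ is bounded in $H^1$. By Lemma \ref{lem:dom}, $\|p_0*s_t\|_\infty\lesssim M_0$. So $\|\bar\gamma\|_2\lesssim1$ and $\|\bar\gamma\|_\infty\lesssim M_0$.

For $\theta\in\Theta_n$ we have $N_\theta(t)-N_0(t)=\langle\psi_t/x,k-k_0\rangle=\langle\gamma_t,p_0*(k-k_0)\rangle$. Insert $\gamma_t=\bar\gamma+\chi_1r_t$, and use \eqref{identity} in the term with $\bar\gamma$. This gives
\begin{align*}
N_\theta(t)-N_0(t)-(P_\theta-P_0)g_{t,n}={}&-\langle\bar\gamma,(k-k_0)*\bar p\rangle-\langle\bar\gamma,\rho\rangle\\
&+\langle\chi_1r_t,p_0*(\Pj k_0-k_0)\rangle+\langle r_t,\chi_1\cdot(p_0*s_\theta)\rangle .
\end{align*}
We bound the four terms in absolute value. By Lemma \ref{lem:stab}, the first is $\lesssim\|k-k_0\|_2\|\bar p\|_1\preceq n^{(\beta-2)/3}$, and the second is $\preceq M_0n^{-2/3}=n^{-1/2-a_0}$. By \eqref{jackson} and \eqref{galerkin}, the third is $\lesssim U^{\beta-1/2}U^{-1-\beta}=U^{-3/2}$.

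For the fourth, Lemma \ref{lem:comm} gives $\chi_1\cdot(p_0*s_\theta)=p_0*F$ with $F=\chi_1s_\theta+\mathcal C_{\chi_1}s_\theta$. By \eqref{inverse} and \eqref{jackson},
\[
\|F-\Pj F\|_{H^{-\beta}}\lesssim U^{-\beta}\big(U^{-1}\|s_\theta\|_2+U^{\beta-1}\|s_\theta\|_{H^{-\beta}}\big)\lesssim U^{-1}\|s_\theta\|_{H^{-\beta}}\preceq n^{-2/3}.
\]
Since $r_t$ is orthogonal to $p_0*\Pj F$, the fourth term is $\preceq n^{-2/3}$. All four terms are $o(n^{-1/2})$, which proves the expansion in Proposition \ref{prop:tail}.

\subsection{Admissibility}

We show that $g^{(1)}=(1-\chi_2)g_{t,n}$ and $g^{(2)}=\chi_2g_{t,n}$ each form an admissible family.

\emph{The smooth part.} Outside the support of $\chi_1$ we have $g_{t,n}=g_t+\K(\chi_1r_t)$ and $g_{t,n}'=g_t'+\K_1(\chi_1r_t)$. By Lemma \ref{lem:local}, $|g_t'|\lesssim(x-t)^{-2}$, and by \eqref{gt}, $g_t$ is bounded in $L^2$ on compact sets. So $\|g^{(1)}\|_\infty\lesssim1$, and the same lemma gives $\|(g^{(1)})'\|_{H^1}\lesssim1$. Put $\mu(v)=\F[(g^{(1)})'](-v)/(2\pi iv)$. Then
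\[
g^{(1)}-g^{(1)}(0)=\int(e_v-1)\,\mu(v)\,dv .
\]
With $h_v$ as in \eqref{exact}, let $h=\int h_v\,\mu(v)\,dv$. Choose $\alpha\in(1/2,1]$ with $\alpha<3/2-2\beta$. By \eqref{hvnorm} and the Cauchy--Schwarz inequality,
\[
\int\|xh_v\|_{(\alpha)}|\mu(v)|\,dv\lesssim\|(g^{(1)})'\|_{H^1}\Big(\int\jb v^{4\beta+2\alpha-4}dv\Big)^{1/2}\lesssim1 .
\]
As $\|h_v\|_1\lesssim\|xh_v\|_{(\alpha)}$, the integral defining $h$ converges in $L^1$. The function $h$ is real, $\|xh\|_{(\alpha)}\lesssim1$, and $A_0h=g^{(1)}-P_0g^{(1)}$ by \eqref{exact}. Since $\alpha>1/2$, Lemma \ref{lem:disc} and \eqref{flat} show that $h^\flat$ satisfies (a)--(c) for some $a>0$.

\emph{The rough part.} We have
\[
g^{(2)}=x\chi_1\cdot(p_0*s_t)+f_1,\qquad f_1=\chi_2\cdot\big(x(1-\chi_1)\gamma_t-\K\bar\gamma\big),
\]
with $\|f_1\|_{H^1}\lesssim1$. Hence $\|g^{(2)}\|_\infty\lesssim M_0$. Since $x^3p_0\in H^2$, the function $\chi=x\chi_1p_0$ is in $H^2$, and $f_1p_0$ is bounded in $H^1$. Both are supported in a fixed compact set that does not contain $0$. Lemma \ref{lem:comm} gives
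\[
g^{(2)}p_0=p_0*(h_1+h_2),\qquad h_1=\mathcal C_\chi s_t+\F^{-1}[\F(f_1p_0)/\phi_0],\qquad h_2=\chi s_t .
\]
By that lemma, \eqref{symbol} and \eqref{galerkin}, $\|e^{-yx}h_1\|_{H^{1-\beta}}\lesssim1$ for $iy\in\Sigma_{0.95}$. In particular $h_1\in L^1$, and $A_0(h_1+h_2)=g^{(2)}-P_0g^{(2)}$. We verify (a)--(c) for $h_1^\flat+h_2^\flat$.

Since $1-\beta>1/2$, Sobolev's embedding gives $|h_1|\lesssim e^{-0.95\varrho}$. By \eqref{flat}, $h_1^\flat$ satisfies (b) and (c). Applying \eqref{jackson} after a smooth cut-off, we get
\[
\|h_1-\Pj h_1\|_{L^2[l,l+1]}\lesssim U^{\beta-1}e^{-0.95\varrho(l)},\qquad l\in\mathbb Z .
\]
Also $|xh_1-\Pj(xh_1)|\le|x||h_1-\Pj h_1|+CU^{-1}e^{-0.95\varrho}$. Using $1/\nu_0\lesssim|x|e^{1.1\varrho}$ and treating $J$, the two central cells and the tails separately, we obtain
\[
\int\frac{(h_1-h_1^\flat)^2}{\nu_0}\lesssim U^{2\beta-2}+U^{-2}\log U+n^{-0.42}.
\]

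Next, $h_2^\flat=x^{-1}\Pj(x\chi)s_t$. It is supported in a fixed compact set that does not contain $0$, and $x\chi$ is Lipschitz. Therefore
\[
\int\frac{(h_2-h_2^\flat)^2}{\nu_0}\lesssim U^{-2}\|s_t\|_2^2\lesssim U^{2\beta-2}.
\]
As $\beta<1/2$, the last two displays are $O(n^{-1/3-c})$. By \eqref{scorebd}, condition (a) holds for small $a$.

It remains to check (b) and (c) for $h_2^\flat$. Condition (b) follows from $|h_2^\flat|\lesssim B\|s_t\|_\infty\unu$ and $\|s_t\|_\infty\lesssim U^{1/2+\beta}$. The first part of (c) follows from Lemma \ref{lem:dom} and $\|h_2^\flat\|_\ell\lesssim M_0$. For the second part, let $\theta\in\Theta_n$. By Lemma \ref{lem:stab}, $w_j\approx1$ on the cells that meet the support of $h_2^\flat$. The rates $\tau_\pm$ are bounded on $\Theta_n$, so $|\xi_j|\le1/2$ on these cells. The left side of the second inequality in (c) is thus $\lesssim U\|h_2^\flat\|_1\lesssim UM_0$, while the sum on its right side is at least $U$. So (c) holds for every sufficiently small $a<a_0$. This completes the proof.\qed

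\end{document}
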